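# A Non-Degenerate Normal Model for Random Convex Sets and a Central Limit Theorem for Random Dilations and Erosions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random compact convex set with a Gaussian support function is a translate of a fixed set, and the limit in the central limit theorem for Minkowski sums is in general a random function rather than a random set. We show that a set-valued limit with a random shape appears once the centering is carried out on the sets themselves. Starting from a compact convex set with interior points in $\mathbb R^d$, we alternately dilate and erode by $n$ i.i.d. pairs of random compact convex sets, scaled by $n^{-1/2}$. If the two members of a pair have equal means and finite second moments, the result converges in distribution to a random compact convex set, possibly empty. Its law depends only on the initial set and a covariance function, and it is described by a Brownian motion reflected in the cone of support functions. For suitable covariances this law has full support. For intervals the limit agrees, whenever it is non-empty, with the jointly normal hierarchical model of Sun and Ralescu. We also prove an invariance principle for uniformly continuous membership functions, whose level sets need not be convex.

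## 1. Introduction

The normal distribution owes its place in statistics to the central limit theorem. When an observation is disturbed by many small independent errors, the outcome is approximately normal, and the errors matter only through their covariance. Many observations, however, are sets. Examples include temperature ranges, tolerance regions, and the outlines of cells or particles. It is natural to ask which distribution results when a set is disturbed by many small independent errors.

The standard framework is the theory of random sets; see Matheron (1975) and Molchanov (2005). Its central limit theorem, due to Weil (1982) and Giné et al. (1983), identifies a convex set with its support function and centers the Minkowski sum in a space of functions. The limit is a Gaussian function on the sphere, which in general represents no set. Lyashenko (1983) proved that a random compact convex set whose support function is Gaussian is a normal translate of a fixed set. The same degeneracy occurs for fuzzy sets (Puri and Ralescu (1985)), in Banach spaces (Puri et al. (1986)), and for stable laws of index between 1 and 2 (Giné and Hahn (1985)).

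To obtain a usable normal model, Sun and Ralescu (2012) added a random scale to the random location of an interval. Two questions remain. The first is what should replace their model in higher dimensions, where location and scale are a small part of the variability of a set. The second is whether such a model can be derived from a limit theorem, as the classical normal distribution is.

In this paper we give an answer to both. The classical theorem leaves the space of sets when it subtracts the mean. We subtract by erosion instead, $F\ominus B=\{x:x+B\subset F\}$, and we do so at every step:
$$K^n_0=K,\qquad K^n_k=\big(K^n_{k-1}+n^{-1/2}A_k\big)\ominus n^{-1/2}B_k,\qquad k=1,\dots,n.\tag{1}$$
Here $K$ is compact and convex with interior points, and the $(A_k,B_k)$ are i.i.d. pairs of random compact convex sets with $EA_k=EB_k$. The basic case is $B_k=EA_k$. Assuming only finite second moments, we prove in every dimension that $K^n_n$ converges in distribution. The limit law depends only on $K$ and on the covariance of the difference of the two support functions. We call it the reflected Normal distribution.

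For suitable covariances, this distribution charges every neighborhood of every non-empty compact convex set. It may also charge the empty set, with a probability that is exponentially small when $K$ contains a ball that is large relative to the errors.

Alternating sums and differences of sets are not new. Their deterministic limit is the alternating integral of Pontryagin (1967). The closest probabilistic work concerns the Hamilton–Jacobi equation $df=\sum_{i=1}^m H^i(Df)\circ dW^i$. Lions and Souganidis (1998) solved it for continuous signals when each $H^i$ is a difference of convex functions. Lions et al. (2022) traded regularity of the $H^i$ against regularity of the signals. Seeger (2020, 2021) proved convergence of approximation schemes and of scaling limits. These results concern finitely many signals. Formally, (1) approximates such an equation with infinitely many signals, and the limiting Hamiltonian need not be a difference of convex functions (Section 4.3). From this literature we take the idea of controlling two solutions by a convex solution driven by the difference of their signals, and the idea of splitting the signal across scales.

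The new ingredient is an estimate showing that a centered sum of random support functions becomes almost convex after one adds a small multiple of a single deterministic support function. Its exponents do not depend on the dimension, and it requires no smoothness of the summands. Our proofs do not use viscosity solutions.

Section 2 defines the model and gives its properties. Section 3 presents the limit theorems, and Section 4 works out three examples. Section 5 concludes. The theorems are proved in Section 6, and the lemmas and propositions in the Appendix.

## 2. The reflected Normal model

### 2.1 Definition

Let $\mathcal K$ be the space of non-empty compact convex subsets of $\mathbb R^d$, with the Hausdorff metric $d_H$. We adjoin $\emptyset$ as an isolated point. Let $\mathbb B$ and $\mathbb S$ be the closed unit ball and the unit sphere. The space $C(\mathbb S)$ carries the supremum norm $\|\cdot\|$, and its elements are extended to $\mathbb R^d$ by positive homogeneity. The support function of $K\in\mathcal K$ is $h_K(u)=\max_{x\in K}\langle x,u\rangle$. It is Lipschitz with constant $\|K\|:=\|h_K\|$. The Aumann expectation is determined by $h_{EA}=Eh_A$. The letter $c$ denotes positive constants depending only on $d$.

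Throughout, $(A,B)$ is a pair of random elements of $\mathcal K$, not necessarily independent, that satisfies the following assumptions.

**Assumption 1.** $\sigma^2:=E\|A\|^2+E\|B\|^2$ is positive and finite.

**Assumption 2.** $EA=EB$.

Put
$$\Gamma(u,v)=E\big[(h_A-h_B)(u)\,(h_A-h_B)(v)\big].$$
The choice $B=EA$ shows that the covariance of any square integrable random support function is of this form.

The function $h_A-h_B$ is centered, and its norm and Lipschitz constant are square integrable. By Jain and Marcus (1975), it therefore satisfies the central limit theorem in $C(\mathbb S)$. Let $(W_t)_{0\le t\le1}$ be the Brownian motion in $C(\mathbb S)$ associated with the Gaussian limit, so that
$$EW_s(u)W_t(v)=\min(s,t)\,\Gamma(u,v).$$

In general $h_K+W_t$ is not a support function. We push it down by the smallest amount that keeps it one. By a *path* we mean a continuous map $V:[0,1]\to C(\mathbb S)$ with $V_0=0$.

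**Definition 1.** A family $(L_s)_{0\le s\le t}$ in $\mathcal K$ *follows* the path $V$ if
$$h_{L_{s'}}-h_{L_s}\le V_{s'}-V_s\qquad\text{for }0\le s\le s'\le t.$$
For $K\in\mathcal K$, let $X_t(K,V)$ be the union of the sets $L_t$ over all such families with $L_0\subset K$. It is empty if there is no such family.

**Definition 2.** The *reflected Normal distribution* $\mathcal N(K,\Gamma)$ is the law of $X_1(K,W)$.

Definition 1 is an analogue of minimal reflection in an orthant; compare Harrison and Reiman (1981). Every family in the definition satisfies $h_{L_t}\le h_K+V_t$. Consequently,
$$h_{X_t(K,V)}=h_K+V_t\quad\text{if $h_K+V_s$ is a support function for every }s\le t.\tag{2}$$

### 2.2 Model properties

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $K\in\mathcal K$ contains a ball of radius $r>0$. Write $X_t=X_t(K,W)$.*

*(i) Each $X_t$ is a random element of $\mathcal K\cup\{\emptyset\}$. Moreover, $P(X_1\ne\emptyset)>0$ and*
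$$P(X_1=\emptyset)\le4\exp\{-r^2/(c\sigma^2)\}.$$
*Almost surely on $\{X_1\ne\emptyset\}$, the family $(X_t)_{t\le1}$ is continuous, follows $W$, and consists of sets with interior points.*

*(ii) Let $H\subset C(\mathbb S)$ be the closed linear span of the support of the law of $h_A-h_B$. Every $L\in\mathcal K$ with $h_L-h_K\in H$ belongs to the support of $\mathcal N(K,\Gamma)$.*

*(iii) For $u,v\in\mathbb S$, almost surely on $\{X_1\ne\emptyset\}$, the dyadic quadratic covariation of $h_{X_t}(u)$ and $h_{X_t}(v)$ over $[0,1]$ equals $\Gamma(u,v)$. Hence the law of the process $(X_t)$ determines $(K,\Gamma)$.*

*(iv) If $K=K'+r\mathbb B$ for some $K'\in\mathcal K$, then almost surely $X_1(K,\varepsilon W)$ is non-empty for small $\varepsilon>0$, and*
$$\varepsilon^{-1}\big(h_{X_1(K,\varepsilon W)}-h_K\big)\to W_1\quad\text{in }C(\mathbb S)\text{ as }\varepsilon\downarrow0.$$

Differences of support functions are dense in $C(\mathbb S)$, since they include all $C^2$ functions (Schneider (2014), Section 1.7). So if $A$ has full support in $\mathcal K$ and $B=EA$, then $H=C(\mathbb S)$, and the support of $\mathcal N(K,\Gamma)$ contains all of $\mathcal K$. Part (iv) says that, for small errors and a rounded initial set, the support function is Gaussian to first order. Lyashenko's theorem forbids it to be exactly Gaussian when the shape is random.

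**Remark 1.** The model retains the hierarchical structure proposed by Sun and Ralescu (2012). Write $W_t=\langle\zeta_t,\cdot\rangle+W'_t$, where the first term is the $L^2(\mathbb S)$ projection onto the linear functions. Definition 1 gives $X_1(K,W)=\zeta_1+X_1(K,W')$. Conditionally on $W'$, this is a normal translate of a fixed set.

## 3. The central limit theorem

### 3.1 Definitions

We first introduce a norm on paths that is adapted to dilations and erosions.

**Definition 3.** For a path $V$, let
$$|V|_+=\inf\big\{\|L_0\|:\ (L_t)_{0\le t\le1}\text{ follows }V\text{ and }0\in L_t\text{ for all }t\big\},$$
and let $\|V\|_*=\max\{|V|_+,|-V|_+\}$. The space $\mathcal E$ is the closure of the piecewise linear paths with respect to $\|\cdot\|_*$.

Lemma 1 in the Appendix shows that $\mathcal E$ is a separable Banach space.

A piecewise linear path is *elementary* if its increment over each linear piece is $h_L$ or $-h_L$ for some $L\in\mathcal K$. An elementary path $V$ acts on a closed set $F$ piece by piece. After a fraction $\theta$ of a piece, the current set has been dilated by $\theta L$ in the first case and eroded by $\theta L$ in the second. We denote the result at time $t$ by $\Phi_t(V)F$. Subdividing a piece has no effect, because $\theta L+\theta'L=(\theta+\theta')L$. An increment of both types is linear, and then both operations are the same translation.

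For a uniformly continuous $f:\mathbb R^d\to\mathbb R$, define $\Phi_t(V)f$ in the same way, using the dilation $\max_{y\in L}f(x-y)$ and the erosion $\min_{y\in L}f(x+y)$. Then
$$\{\Phi_t(V)f\ge a\}=\Phi_t(V)\{f\ge a\},\qquad a\in\mathbb R.\tag{3}$$
Thus the membership function of a fuzzy set is transformed level by level. The modulus $\omega_f(\rho)=\sup_{|x-y|\le\rho}|f(x)-f(y)|$ is finite and continuous.

Let $(A_k,B_k)$ be independent copies of $(A,B)$. Let $V^n$ be the elementary path whose increments over the first and second halves of $[(k-1)/n,k/n]$ are $n^{-1/2}h_{A_k}$ and $-n^{-1/2}h_{B_k}$. The sets in (1) are then $K^n_k=\Phi_{k/n}(V^n)K$.

Finally, $\mathcal D_j$ denotes the $2^j$ dyadic subintervals of $[0,1]$ of length $2^{-j}$, and $\Pi_jV$ is the linear interpolation of $V$ at their endpoints.

### 3.2 Theoretical results

The first two propositions are deterministic.

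**Proposition 1.** *Elementary paths are dense in $\mathcal E$. For uniformly continuous $f$, the map $V\mapsto\Phi(V)f$ has a unique extension to $\mathcal E$ satisfying*
$$\sup_{t,x}\big|\Phi_t(V)f(x)-\Phi_t(V')f(x)\big|\le\omega_f\big(\|V-V'\|_*\big).\tag{4}$$
*The function $\Phi_t(V)f$ is uniformly continuous, depends continuously on $t$ in the uniform metric, and is concave if $f$ is concave.*

For $K\in\mathcal K$, let
$$f_K(x)=\min_{u\in\mathbb S}\{h_K(u)-\langle x,u\rangle\},\qquad m(V)=\max_x\Phi_1(V)f_K(x).$$
The function $f_K$ is concave and 1-Lipschitz, and $\{f_K\ge-\varepsilon\}=K+\varepsilon\mathbb B$ for $\varepsilon\ge0$. By (4) with $V'=0$, the upper level sets of $\Phi_t(V)f_K$ are compact. By (4) again, $m$ is 1-Lipschitz on $\mathcal E$.

**Proposition 2.** *Let $K\in\mathcal K$ and $V\in\mathcal E$.*

*(a) $X_t(K,V)=\{\Phi_t(V)f_K\ge0\}$. If this set is non-empty, then $(X_s(K,V))_{s\le t}$ is a family in $\mathcal K$ that follows $V$.*

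*(b) If $m(V)>0$, then the sets $X_t(K,V)$ have interior points and depend continuously on $t$. Moreover, $\sup_td_H(X_t(K,V'),X_t(K,V))\to0$ as $V'\to V$ in $\mathcal E$.*

*(c) If $K$ has interior points and $m(V)\ge0$, then $m(\lambda V)>0$ for $0<\lambda<1$.*

The next proposition is the main estimate. The operations in (1) have total size of order $\sqrt n$, yet their oscillations on short time scales are negligible in $\mathcal E$.

**Proposition 3.** *Under Assumptions 1 and 2, for every integer $J\ge0$,*
$$\limsup_{n\to\infty}E\|V^n-\Pi_JV^n\|_*\le c\,\sigma\,2^{-J/5}.$$

These propositions lead to an invariance principle, and from it to the central limit theorem for sets.

**Theorem 2.** *Under Assumptions 1 and 2, $W$ is a centered Gaussian element of $\mathcal E$ with $E\|W\|_*\le c\sigma$, and*
$$V^n\stackrel{\mathcal D}{\to}W\quad\text{in }\mathcal E.$$
*Consequently, for every uniformly continuous $f$, we have $\Phi(V^n)f\stackrel{\mathcal D}{\to}\Phi(W)f$ in the uniform metric on $[0,1]\times\mathbb R^d$.*

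**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $K\in\mathcal K$ has interior points. Then the sets in (1) satisfy*
$$K^n_n\stackrel{\mathcal D}{\to}\mathcal N(K,\Gamma)\quad\text{in }\mathcal K\cup\{\emptyset\}.$$
*More precisely, $W$ and the sequences $(K^n_k)_{k\le n}$, $n\ge1$, have versions on one probability space for which, almost surely, one of the following holds:*

- *$X_1(K,W)=\emptyset$, and $K^n_n=\emptyset$ for all large $n$;*
- *$X_1(K,W)\ne\emptyset$, and $\max_{k\le n}d_H\big(K^n_k,X_{k/n}(K,W)\big)\to0$.*

Convexity of the initial set can be dropped at the price of a small enlargement.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold. Let $F\subset\mathbb R^d$ be non-empty and closed, and let $f=-\operatorname{dist}(\cdot,F)$. For all but countably many $r>0$,*
$$\Phi_1(V^n)(F+r\mathbb B)\stackrel{\mathcal D}{\to}\{\Phi_1(W)f\ge-r\}$$
*in the Fell (hit-or-miss) topology.*

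**Remark 2.** The second moment in Assumption 1 cannot be replaced by a lower one. For $A=\{\xi\}$ and $B=\{0\}$, Theorem 3 is the classical central limit theorem for the random vector $\xi$.

## 4. Examples

### 4.1 The Normal hierarchical model

Let $I_0\in\mathcal K$ have interior points, and let $(\xi,\beta)$ be a centered square integrable vector in $\mathbb R^d\times\mathbb R$. Take
$$A=\xi+\max(\beta,0)I_0,\qquad B=\max(-\beta,0)I_0,\qquad K=\mu I_0,\quad\mu>0.$$
Then $W_t=\langle\xi_t,\cdot\rangle+\beta_th_{I_0}$, where $(\xi_t,\beta_t)$ is a Brownian motion with the covariance of $(\xi,\beta)$. Put $\eta_t=\mu+\beta_t$. By (2),
$$X_1(K,W)=\xi_1+\eta_1I_0\qquad\text{if }\min_{t\le1}\eta_t\ge0.$$
Otherwise $X_1(K,W)=\emptyset$, since a family following $W$ would have a negative width at some time. By the reflection principle, this event has probability $2P(\eta_1<0)$.

When $d=1$, the functions $u\mapsto u$ and $h_{I_0}$ span $C(\mathbb S)$, so every $\Gamma$ is of this form. Thus Theorem 3 derives the jointly normal model of Sun and Ralescu (2012) from a limit theorem, up to the event that the interval disappears. For the parameters of their simulation, that event has probability below $10^{-9}$.

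### 4.2 A single structuring set

Let $W_t=\beta_th_M$, where $M\in\mathcal K$ and $\beta$ is a real Brownian motion. With $\ell_t=-\min_{s\le t}\beta_s$, we have, for every $K\in\mathcal K$,
$$X_t(K,W)=(K\ominus\ell_tM)+(\beta_t+\ell_t)M.$$
Indeed, while it is non-empty the right side follows $W$, because $h_{K\ominus\ell'M}\le h_{K\ominus\ell M}-(\ell'-\ell)h_M$ for $\ell\le\ell'$. Conversely, let $s\le t$ be a time at which $\beta_s=-\ell_t$. Any family in Definition 1 satisfies $L_s\subset K\ominus\ell_tM$ and $L_t\subset L_s+(\beta_t+\ell_t)M$.

If $K$ is a disc and $M$ is a segment, a non-empty limit is the sum of a lens and a segment. It records the running minimum of $\beta$, so it is not a function of the classical limit $W_1$.

### 4.3 Segments with a random direction

Let $d=2$, let $A=[-e,e]$ with $e$ uniform on the circle, and let $B=EA=(2/\pi)\mathbb B$. The Fourier series of $|\cos\varphi|$ shows that $W_1$ is a constant multiple of
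$$\sum_{k\ge1}\frac{\xi_k\cos2k\varphi+\xi'_k\sin2k\varphi}{4k^2-1},$$
where the $\xi_k,\xi'_k$ are independent standard normal variables. A planar support function $h$ has Fourier coefficients $O(k^{-2})$, since $h''+h$ is a finite measure. The sequence $(\xi_k)$ is almost surely unbounded. Hence $W_1$ is almost surely not a difference of support functions. In particular, for each $t>0$, $h_K+W_t$ is almost surely not a support function, however smooth $K$ may be. The reflection acts from the first instant, and Theorems 1–3 still apply.

## 5. Conclusion

Small random dilations and erosions with equal means and finite second moments produce a set-valued limit that depends on the errors only through their covariance. The limit is normal in this sense, and its shape can have full support. For intervals it recovers the jointly normal hierarchical model, apart from the event that the interval disappears.

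We have shown that the parameters are determined by the law of the process. We have not shown that the single distribution $\mathcal N(K,\Gamma)$ always determines them. That question, and estimation from independent observations, remain open.

## 6. Proofs

We begin with Theorem 2, on which the other results depend.

### 6.1 Proof of Theorem 2

Fix $J$. The path $\Pi_JV$ is a linear function of the increments of $V$ over $\mathcal D_J$. By Lemma 1(b), this function is continuous from $C(\mathbb S)^{2^J}$ to $\mathcal E$. For fixed $t$, the difference between $V^n_t$ and $n^{-1/2}\sum_{k\le nt}(h_{A_k}-h_{B_k})$ has expected norm at most $2\sigma n^{-1/2}$. The central limit theorem in $C(\mathbb S)$ and the independence of disjoint blocks give
$$\Pi_JV^n\stackrel{\mathcal D}{\to}\Pi_JW\quad\text{in }\mathcal E.\tag{5}$$

By Fatou's lemma for convergence in distribution and Proposition 3,
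$$E\|\Pi_{J+1}W-\Pi_JW\|_*\le\liminf_nE\|\Pi_{J+1}V^n-\Pi_JV^n\|_*\le c\sigma2^{-J/5}.$$
Therefore $\Pi_JW$ converges almost surely in $\mathcal E$. The limit is $W$, because $\Pi_JW\to W$ uniformly. As a limit of centered Gaussian elements of $\mathcal E$, $W$ is centered Gaussian.

Lemma 4 with $p=\rho=1$, applied separately to the sets $n^{-1/2}A_k$ and $n^{-1/2}B_k$, gives $E\|V^n_1\|\le c\sigma$. Hence $E\|\Pi_0W\|_*\le E\|W_1\|\le c\sigma$, and summing over $J$ yields $E\|W\|_*\le c\sigma$.

Now (5), the convergence $\Pi_JW\to W$, and Proposition 3 imply $V^n\stackrel{\mathcal D}{\to}W$, by Theorem 3.2 of Billingsley (1999). The last assertion follows from (4) and the continuous mapping theorem. ∎

### 6.2 Proof of Theorem 1

We use three standard facts about a centered Gaussian element $G$ of a separable Banach space.

- Its support is a closed linear subspace (Bogachev (1998)).
- Its law is log-concave (Borell (1974)).
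- It satisfies $P(\|G\|>r)\le4\exp\{-r^2/(c(E\|G\|)^2)\}$ (Ledoux and Talagrand (1991), Section 3.1).

(i) By Proposition 2(a), $X_t(K,V)$ is compact and convex for $V\in\mathcal E$. For a non-empty compact set $C$, the condition $X_t(K,V)\cap C\ne\emptyset$ reads $\max_C\Phi_t(V)f_K\ge0$, which defines a closed subset of $\mathcal E$. This proves measurability.

Let $\mathcal S=\{V\in\mathcal E:m(V)\ge0\}$ be the set of paths with $X_1(K,V)\ne\emptyset$. It is closed. It is also convex, since Minkowski convex combinations of families follow the corresponding combinations of paths. As $m(0)\ge r$ and $m$ is 1-Lipschitz, $\mathcal S$ contains $\{\|V\|_*\le r\}$. Both probability bounds now follow from Theorem 2 and the facts above.

The function $\lambda\mapsto P(W\in\lambda\mathcal S)$ is positive and log-concave on $(0,\infty)$, hence continuous. The sets $\lambda\mathcal S$ increase with $\lambda$, and Proposition 2(c) gives $\{m=0\}\subset\mathcal S\setminus\lambda\mathcal S$ for $0<\lambda<1$. Letting $\lambda\uparrow1$, we obtain
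$$P(m(W)=0)=0.\tag{6}$$
The rest of (i) follows from Proposition 2(a) and (b).

(ii) A continuous linear functional has the same variance at $W_1$ as at $h_A-h_B$. By the Hahn–Banach theorem, the support of $W_1$ is therefore $H$. For $g\in H$, write $V^g_t=tg$. Then
$$\|W-V^g\|_*\le\|W-\Pi_0W\|_*+\|W_1-g\|.$$
The Brownian bridge $W-\Pi_0W$ is a centered Gaussian element of $\mathcal E$, independent of $W_1$. Hence every neighborhood of $V^g$ has positive probability.

Take $g=h_L-h_K$. By (2), $X_1(K,\lambda V^g)=(1-\lambda)K+\lambda L$ for $0<\lambda\le1$. For $\lambda<1$, Proposition 2(c) and (b) show that $X_1(K,\cdot)$ is continuous at $\lambda V^g=V^{\lambda g}$. So $(1-\lambda)K+\lambda L$ is in the support of $\mathcal N(K,\Gamma)$. Now let $\lambda\uparrow1$.

(iii) By (i), almost surely on $\{X_1\ne\emptyset\}$, the function $t\mapsto h_{X_t}(u)-W_t(u)$ is continuous and non-increasing. Such functions do not contribute to quadratic covariations, and the covariation of $W(u)$ and $W(v)$ is $\Gamma(u,v)$. The event has positive probability, and $X_0=K$.

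(iv) Fix a realization $W\in\mathcal E$ and $\gamma>0$. Choose a piecewise linear path $V$ with values in $C^2(\mathbb S)$ such that $\|W-V\|_*<\gamma$. Choose a family $(N_t)$ that follows $W-V$, with $0\in N_t$ and $N_0\subset\gamma\mathbb B$. For all small $\varepsilon$, the function $(r-\varepsilon\gamma)h_{\mathbb B}+\varepsilon V_t$ is a support function for every $t$, being a uniformly small $C^2$ perturbation of $rh_{\mathbb B}$. Define $L_t$ by
$$h_{L_t}=h_{K'}+(r-\varepsilon\gamma)h_{\mathbb B}+\varepsilon V_t+\varepsilon h_{N_t}.$$
This family follows $\varepsilon W$ and starts inside $K$. Since $\|W_1-V_1\|<\gamma$, we have on $\mathbb S$
$$h_K+\varepsilon W_1-2\varepsilon\gamma\le h_{L_1}\le h_{X_1(K,\varepsilon W)}\le h_K+\varepsilon W_1.$$
As $\gamma$ is arbitrary, the result follows. ∎

### 6.3 Proof of Theorem 3

By (3) and Proposition 2(a), $K^n_k=X_{k/n}(K,V^n)$. By Theorem 2 and Skorokhod's representation theorem, we may assume that $V^n\to W$ almost surely in $\mathcal E$. By (6), $m(W)\ne0$ almost surely. If $m(W)<0$, then $m(V^n)<0$ for large $n$, and the first alternative holds. If $m(W)>0$, Proposition 2(b) gives the second. ∎

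### 6.4 Proof of Corollary 1

With the same coupling, $g_n=\Phi_1(V^n)f$ converges uniformly to $g=\Phi_1(W)f$. By (3), $\Phi_1(V^n)(F+r\mathbb B)=\{g_n\ge-r\}$. Exclude the countably many $r$ for which $-r$ is an atom of $\max_Cg$ for some closed ball $C$ with rational center and radius.

For any other $r$, almost surely every open set that meets $\{g\ge-r\}$ also meets $\{g>-r\}$. It therefore meets $\{g_n\ge-r\}$ for large $n$. A compact set that misses $\{g\ge-r\}$ also misses $\{g_n\ge-r\}$ for large $n$. These two properties are Fell convergence. ∎

## 7. Appendix

### 7.1 Lemma 1

Write $\operatorname{var}$ for the total variation over $[0,1]$ of a map into $C(\mathbb S)$.

*(a) The paths with $\|V\|_*<\infty$ form a Banach space, and $\sup_t\|V_t\|\le\|V\|_*$. The subspace $\mathcal E$ is separable.*

*(b) For any path $V$ and any family $(L_t)$ in $\mathcal K$, not necessarily continuous,*
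$$|V|_+\le2\sup_t\|L_t\|+\operatorname{var}(V-h_L).$$
*In particular, $\|V\|_*\le\operatorname{var}(V)$.*

*(c) If $M\in\mathcal K$ and $\theta:[0,1]\to[0,1]$ is continuous with $\theta(0)=0$, then $\|\theta h_M\|_*\le2\|M\|$.*

*Proof.* For (b), assume that the right side is finite. Let $\rho=\sup_t\|L_t\|$, and let $v(t)$ be the variation of $V-h_L$ over $[t,1]$. The sets $L_t+(\rho+v(t))\mathbb B$ contain $0$ and follow $V$, and the initial one has norm at most $2\rho+v(0)$.

For (c), apply (b) to $\theta h_M$ with $L_t=\theta(t)M$, and to $-\theta h_M$ with $L_t=(1-\theta(t))M$.

For (a), adding and scaling families shows that $|\cdot|_+$ is sublinear. A family in Definition 3 satisfies $0\le h_{L_t}\le\|L_0\|+V_t$ on $\mathbb S$. Applying this to $V$ and $-V$ gives $\sup_t\|V_t\|\le\|V\|_*$.

Suppose that $V^i\to V$ uniformly and $|V^i|_+<a$. The corresponding families are uniformly bounded. By the theorems of Blaschke and Tychonoff, a subnet converges for every $t$, and its limit shows that $|V|_+\le a$. Thus $\|\cdot\|_*$ is lower semicontinuous under uniform convergence. A $\|\cdot\|_*$-Cauchy sequence $(V^i)$ has a uniform limit $V$, and $\|V-V^i\|_*\le\liminf_l\|V^l-V^i\|_*$. This proves completeness.

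Finally, the piecewise linear paths are separable in the variation norm, so (b) shows that $\mathcal E$ is separable. ∎

### 7.2 Proof of Proposition 1

By Lemma 1(b), the piecewise linear paths whose increments are differences of support functions are dense in $\mathcal E$. Consider a piece with increment $h_L-h_M$. Replace it by $2N$ equal pieces with increments alternately $h_L/N$ and $-h_M/N$. This changes the path by $\theta h_{L+M}/N$ with $0\le\theta\le1/2$. By Lemma 1(c), the change tends to zero as $N\to\infty$. So elementary paths are dense.

Let $V,V'$ be elementary, let $(L_t)$ follow $V'-V$, and let $F,F'$ be closed sets. We claim that
$$F+L_0\subset F'\quad\Longrightarrow\quad\Phi_t(V)F+L_t\subset\Phi_t(V')F'.\tag{7}$$
By induction, it suffices to treat an interval $[0,t]$ contained in a single piece of each path. There we can write
$$\Phi_t(V)F=(F\ominus D)+C,\qquad\Phi_t(V')F'=(F'+C')\ominus D',$$
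where one of $C,D$ and one of $C',D'$ is $\{0\}$. Since the family follows $V'-V$, we have $L_t+C+D'\subset L_0+C'+D$. Therefore
$$(F\ominus D)+C+L_t+D'\subset(F\ominus D)+D+L_0+C'\subset F+L_0+C'\subset F'+C',$$
which is (7).

Let $\varepsilon>\|V-V'\|_*$, and choose the family with $0\in L_t$ and $L_0\subset\varepsilon\mathbb B$. Apply (7) to $F=\{f\ge a\}$ and $F'=\{f\ge a-\omega_f(\varepsilon)\}$ for all $a$. By (3),
$$\Phi_t(V)f\le\Phi_t(V')f+\omega_f(\varepsilon).$$
Exchanging $V$ and $V'$ and decreasing $\varepsilon$ proves (4) for elementary paths. The extension to $\mathcal E$ follows by uniform continuity. The remaining properties hold for single dilations and erosions, and they are preserved by composition and uniform limits. ∎

### 7.3 Proof of Proposition 2

Write $f^V_t=\Phi_t(V)f_K$. For $\varepsilon>0$, let $U$ be an elementary path with $\|U-V\|_*<\varepsilon$.

(a) We first show that, for $a\in\mathbb R$ and any family $(L_s)_{s\le t}$ following $V$,
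$$L_0\subset\{f_K\ge a\}\quad\Longrightarrow\quad L_t\subset\{f^V_t\ge a\}.\tag{8}$$
Choose $(N_s)$ following $U-V$, with $0\in N_s$ and $N_0\subset\varepsilon\mathbb B$. Then $(L_s+N_s)$ follows $U$ and starts in $\{f_K\ge a-\varepsilon\}$. For sets in $\mathcal K$, the inequality $h_{L'}\le h_L+h_M$ means $L'\subset L+M$, and $h_{L'}\le h_L-h_M$ means $L'\subset L\ominus M$. Applying this on each piece of $U$ gives
$$L_t\subset L_t+N_t\subset\Phi_t(U)\{f_K\ge a-\varepsilon\}\subset\{f^V_t\ge a-2\varepsilon\}.$$
This proves (8), and hence $X_t(K,V)\subset\{f^V_t\ge0\}$.

Conversely, suppose that $\{f^V_t\ge0\}\ne\emptyset$. Put $L^\varepsilon_s=\Phi_s(U)(K+\varepsilon\mathbb B)=\{f^U_s\ge-\varepsilon\}$. By (4),
$$\{f^V_s\ge0\}\subset L^\varepsilon_s\subset\{f^V_s\ge-2\varepsilon\}.$$
Since $L^\varepsilon_t$ is non-empty and the empty set stays empty, $L^\varepsilon_s$ is non-empty for all $s\le t$. This family follows $U$, because $h_{L+M}=h_L+h_M$ and $h_{L\ominus M}\le h_L-h_M$.

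As $\varepsilon\downarrow0$, the non-empty compact sets on the right decrease to $\{f^V_s\ge0\}$. This set is therefore non-empty and is the Hausdorff limit of $L^\varepsilon_s$. Passing to the limit, $(\{f^V_s\ge0\})_{s\le t}$ follows $V$ and starts at $K$. This proves (a).

(b) Dilations and erosions do not increase the maximum of a function. By approximation, $\max f^V_t$ is non-increasing in $t$, so it is at least $m:=m(V)$. By (4), the sets $\{f^V_t\ge-m\}$ have diameters bounded by some $R<\infty$.

Let $g=f^V_t$, and let $g'$ be continuous with $\sup|g-g'|\le\varepsilon<m$. Both $\{g\ge0\}$ and $\{g'\ge0\}$ lie between $\{g\ge\varepsilon\}$ and $\{g\ge-\varepsilon\}$. Move a point of $\{g\ge-\varepsilon\}$ a fraction $2\varepsilon/(m+\varepsilon)$ of the way towards a maximizer of $g$. By concavity, it lands in $\{g\ge\varepsilon\}$. Thus
$$d_H(\{g\ge0\},\{g'\ge0\})\le2R\varepsilon/m.$$
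Taking $g'=f^V_{t'}$ and $g'=f^{V'}_t$ proves both continuity statements. Interior points exist because $\max g>0$.

(c) Let $(L_s)_{s\le1}$ follow $V$ with $L_0\subset K$, and choose $x_0$ with $f_K(x_0)>0$. The family $\lambda L_s+(1-\lambda)x_0$ follows $\lambda V$. By concavity, it starts in $\{f_K\ge(1-\lambda)f_K(x_0)\}$. Now apply (8). ∎

### 7.4 Lemma 2

For $g\in C(\mathbb S)$, let
$$\delta(g)=\min_{L\in\mathcal K}\|g-h_L\|.$$
The minimum exists by Blaschke's theorem. The function $\delta$ is convex and continuous, and $\delta(g+h_M)\le\delta(g)$ for $M\in\mathcal K$. Let $\mathcal Z=\{(u,v)\in\mathbb R^d\times\mathbb R^d:|u|+|v|\le1\}$, and for $z=(u,v)\in\mathcal Z$ put
$$\Delta_zg=g(u)+g(v)-g(u+v).$$

*(a) For $L\in\mathcal K$ and $z\in\mathcal Z$, we have $0\le\Delta_zh_L\le\|L\|\sqrt{2\Delta_zh_{\mathbb B}}$.*

*(b) If $\gamma\ge0$ and $\Delta_zg\ge-\gamma$ for all $z\in\mathcal Z$, then $\delta(g)\le d\gamma$.*

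Part (b) is a homogeneous version of the theorem of Hyers and Ulam (1952).

*Proof.* (a) The lower bound is subadditivity. We may assume that $a=|u|$ and $b=|v|$ are positive. Put $w=u+v$ and $y=(bu-av)/(a+b)$. Then
$$u=\frac{a}{a+b}w+y,\qquad v=\frac{b}{a+b}w-y,$$
so $\Delta_zh_L\le2\|L\||y|$. Moreover,
$$|y|^2=\frac{ab}{(a+b)^2}\big((a+b)^2-|w|^2\big)\le\frac14(a+b+|w|)\,\Delta_zh_{\mathbb B}\le\frac12\Delta_zh_{\mathbb B}.$$

(b) By homogeneity, $g(u+v)\le g(u)+g(v)+\gamma(|u|+|v|)$ for all $u,v$. Put $g_1=g+d\gamma h_{\mathbb B}$. Applying the inequality $d$ times gives
$$g(u_1+\dots+u_{d+1})\le g_1(u_1)+\dots+g_1(u_{d+1}).$$
Let $h(u)$ be the infimum of $\sum_ig_1(u_i)$ over all finite decompositions $u=\sum_iu_i$. By Carathéodory's theorem for the convex cone generated by the graph of $g_1$ in $\mathbb R^{d+1}$, decompositions with $d+1$ terms suffice. Hence $g\le h\le g_1$. The function $h$ is finite and sublinear, so it is a support function. ∎

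### 7.5 Lemma 3

Let $R$ be a path, write $R(I)$ for its increment over an interval $I$, and let $M\in\mathcal K$ and $j\ge1$. In both statements, sums and maxima run over $I\in\mathcal D_j$.

*(a) We have*
$$\|(\Pi_j-\Pi_{j-1})R\|_*\le2\|M\|+2\max_I\|R(I)\|+2\sum_I\big[\delta(h_M+R(I))+\delta(h_M-R(I))\big].$$

*(b) If every increment of $R$ is the support function of a set containing $0$, then*
$$\|R-\Pi_jR\|_*\le2\|M\|+2\max_I\|R(I)\|+4\sum_I\delta(h_M-R(I)).$$

*Proof.* (a) Let $I\in\mathcal D_{j-1}$ have left and right halves $I'$ and $I''$. On $I$, the path $U=(\Pi_j-\Pi_{j-1})R$ equals $\theta_Ig_I$, where $\theta_I$ is the tent function of height one and $g_I=(R(I')-R(I''))/2$. By convexity of $\delta$, there is $r_I\in C(\mathbb S)$ such that $h_M+g_I+r_I$ is a support function and
$$\|r_I\|\le\tfrac12\delta(h_M+R(I'))+\tfrac12\delta(h_M-R(I'')).$$
For $t\in I$, the function $h_M+\theta_I(t)(g_I+r_I)$ is a convex combination of support functions. Call it $h_{L_t}$. Then
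$$\sup_t\|L_t\|\le\|M\|+\max_I\|g_I\|+\sum_I\|r_I\|,\qquad\operatorname{var}(U-h_L)\le2\sum_I\|r_I\|.$$
Apply Lemma 1(b), and repeat with $-R$ in place of $R$.

(b) Put $U=R-\Pi_jR$. For $t\in I=[a,b]\in\mathcal D_j$ and $\theta=(t-a)/(b-a)$, both
$$R(I)+U_t=(R_t-R_a)+(1-\theta)R(I),\qquad R(I)-U_t=(R_b-R_t)+\theta R(I)$$
are non-negative support functions. In particular, $\|U_t\|\le\|R(I)\|$.

Choose $r_I$ with $\|r_I\|=\delta(h_M-R(I))$ such that $h_M-R(I)+r_I$ is a support function. For either sign, $h_M\pm U_t+r_I$ is then a support function $h_{L_t}$ for $t\in I$. Each common endpoint is assigned to one of its two intervals. We have
$$\sup_t\|L_t\|\le\|M\|+\max_I\|R(I)\|+\sum_I\|r_I\|,\qquad\operatorname{var}(\pm U-h_L)\le2\sum_I\|r_I\|.$$
Lemma 1(b) completes the proof. ∎

### 7.6 Lemma 4

*Let $p\in\{1,4\}$, let $D_1,\dots,D_l$ be independent random elements of $\mathcal K$ with $E\|D_k\|^p<\infty$, and put $G=\sum_k(h_{D_k}-Eh_{D_k})$. For $0<\rho\le1$, define*
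$$\operatorname{osc}(\rho)=\sup\{|G(u)-G(v)|:u,v\in\mathbb B,\ |u-v|\le\rho\}.$$
*Then $\|G\|\le\operatorname{osc}(1)$, and*
$$E\operatorname{osc}(\rho)^p\le c\,\Big(\rho\sqrt{\log(e/\rho)}\Big)^p\,E\Big(\sum_k\|D_k\|^2\Big)^{p/2}.$$

*Proof.* The first claim holds because $G(0)=0$. For the second, symmetrization replaces $G$ by $\sum_k\epsilon_kh_{D_k}$, with independent random signs $\epsilon_k$, at the cost of a factor $2^p$. Given the $D_k$, this process is sub-Gaussian for the metric $(\sum_k\|D_k\|^2)^{1/2}|u-v|$, by Hoeffding's inequality. The ball $\mathbb B$ is covered by $(3/x)^d$ balls of radius $x\le1$. Dudley's entropy bound therefore bounds the conditional $L^p$ norm of the oscillation by
$$c\Big(\sum_k\|D_k\|^2\Big)^{1/2}\int_0^\rho\sqrt{\log(e/x)}\,dx.$$
The integral is at most $c\rho\sqrt{\log(e/\rho)}$. See van der Vaart and Wellner (1996), Lemma 2.3.6 and Theorem 2.2.4. ∎

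### 7.7 Lemma 5

*Let $0<s\le1$, and let $Q\in\mathcal K$ with $\|Q\|\le2$. In the setting of Lemma 4, suppose that $\|D_k\|\le2s^{3/4}$, that $\sum_kE\|D_k\|^2\le3s$, and that for all $z\in\mathcal Z$,*
$$\Delta_zh_{\mathbb B}\le\Delta_zh_Q,\qquad\sum_kE\big(\|D_k\|\,\Delta_zh_{D_k}\big)\le3s\,\Delta_zh_Q.$$
*Then*
$$E\|G\|^4\le cs^2,\qquad E\,\delta\big(s^{1/4}h_Q\pm G\big)\le cs^{6/5}.$$

The exponent $6/5$ exceeds one, so these errors can be summed over $1/s$ blocks.

*Proof.* By independence,
$$E\Big(\sum_k\|D_k\|^2\Big)^2\le(3s)^2+4s^{3/2}\cdot3s\le21s^2.$$
Lemma 4 gives the first bound, and also $E\operatorname{osc}(s)\le cs^{3/2}\sqrt{\log(e/s)}$.

Fix $z\in\mathcal Z$, and put $q=\Delta_zh_Q$. By Lemma 2(a),
$$0\le\Delta_zh_{D_k}\le\|D_k\|\sqrt{2q}\le b:=3s^{3/4}q^{1/2},$$
and hence
$$\sum_kE(\Delta_zh_{D_k})^2\le\sqrt{2q}\sum_kE\big(\|D_k\|\Delta_zh_{D_k}\big)\le\nu:=5sq^{3/2}.$$
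For $x>0$, put $w=s^{1/4}q+x^2s^{5/4}$. The inequality of arithmetic and geometric means, with weights $(3/4,1/4)$ and $(1/2,1/2)$, gives
$$w^2\ge xsq^{3/2},\qquad w\ge2xs^{3/4}q^{1/2}.$$
If $q>0$, Bernstein's inequality yields
$$P\big(|\Delta_zG|>s^{1/4}\Delta_zh_Q+x^2s^{5/4}\big)\le2\exp\Big(-\min\Big\{\frac{w^2}{4\nu},\frac{3w}{4b}\Big\}\Big)\le2e^{-x/20}.\tag{9}$$
If $q=0$, then $\Delta_zG=0$ and the final bound holds trivially.

Choose an $s$-net of $\mathcal Z$ in the norm $|u|+|v|$, with at most $(3/s)^{2d}$ points. Apply a union bound to (9) and integrate in $x$. The maximum over the net of $(|\Delta_zG|-s^{1/4}\Delta_zh_Q)_+$ then has expectation at most $cs^{5/4}\log^2(e/s)$.

Moving from any $z\in\mathcal Z$ to a nearest net point changes $\Delta_zG$ by at most $3\operatorname{osc}(s)$, and changes $s^{1/4}\Delta_zh_Q$ by at most $4s^{5/4}$. Therefore
$$\gamma:=\sup_{z\in\mathcal Z}\big(|\Delta_zG|-s^{1/4}\Delta_zh_Q\big)_+$$
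satisfies $E\gamma\le cs^{5/4}\log^2(e/s)\le cs^{6/5}$. Since $\Delta_z(s^{1/4}h_Q\pm G)\ge-\gamma$ for all $z$, Lemma 2(b) gives the second bound. ∎

### 7.8 Proof of Proposition 3

*Step 1: reduction.* Write
$$V^n_t=n^{-1/2}\sum_{k=1}^n\big(\alpha_k(t)h_{A_k}-\alpha'_k(t)h_{B_k}\big).$$
The deterministic functions $\alpha_k$ and $\alpha'_k$ are continuous, piecewise linear and non-decreasing, and they pass from $0$ to $1$ within $[(k-1)/n,k/n]$. By Assumption 2, $EV^n=n^{-1/2}\theta h_{EA}$, where $\theta=\sum_k(\alpha_k-\alpha'_k)$ takes values in $[0,1]$. Lemma 1(c) gives
$$\|(1-\Pi_J)EV^n\|_*\le4\sigma n^{-1/2}.$$

We treat the centered sums over the $A_k$ and the $B_k$ separately; only the stated properties of $\alpha_k$ will be used. The identity $h_A=h_{A+\|A\|\mathbb B}-h_{\|A\|\mathbb B}$ allows us to assume that $0\in A$. By scaling, we may also assume that $E\|A\|^2\le1$. It remains to prove that
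$$\limsup_nE\|(1-\Pi_J)Z\|_*\le c2^{-J/5},\tag{10}$$
where $Z_t=\sum_k\alpha_k(t)(h_{Y_k}-Eh_{Y_k})$ and $Y_k=n^{-1/2}A_k$.

*Step 2: block estimates.* Define the deterministic set
$$Q=\mathbb B+E(\|A\|A).$$
Then $\|Q\|\le2$ and $\Delta_zh_Q=\Delta_zh_{\mathbb B}+E(\|A\|\Delta_zh_A)$, with both terms non-negative.

For an interval $T\subset[0,\infty)$, let $Y^T_k=Y_k$ if $\|Y_k\|\in T$, and let $Y^T_k=\{0\}$ otherwise. Put
$$R^T_t=\sum_k\alpha_k(t)h_{Y^T_k},\qquad Z^T=R^T-ER^T.$$
Choose $N$ with $2^N\le n<2^{N+1}$, and take $n$ so large that $N>J$.

Let $j\le N$, $s=2^{-j}$ and $I\in\mathcal D_j$. The increments $\alpha_k(I)$ lie in $[0,1]$, and at most $ns+2\le3ns$ of them are non-zero. If $T\subset[0,2s^{3/4}]$, the sets $D_k=\alpha_k(I)Y^T_k$ therefore satisfy the hypotheses of Lemma 5, with $G=Z^T(I)$. There are $1/s$ such intervals. Bounding a maximum by the fourth root of a sum of fourth powers, we get
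$$E\max_{I\in\mathcal D_j}\|Z^T(I)\|\le cs^{1/4},\qquad\sum_{I\in\mathcal D_j}E\,\delta\big(s^{1/4}h_Q\pm Z^T(I)\big)\le cs^{1/5}.\tag{11}$$

*Step 3: decomposition.* We use a truncation level that depends on the scale, as in Ossiander (1987). Put $\tau_j=2^{-3j/4}$. Let $T_j=(\tau_j,\tau_{j-1}]$ for $J<j<N$, and let $T_N=[0,\tau_{N-1}]$. For each $j$,
$$(1-\Pi_{j-1})Z^{[0,\tau_{j-1}]}=(\Pi_j-\Pi_{j-1})Z^{[0,\tau_{j-1}]}+(1-\Pi_j)Z^{(\tau_j,\tau_{j-1}]}+(1-\Pi_j)Z^{[0,\tau_j]}.$$
Telescoping gives
$$(1-\Pi_J)Z=(1-\Pi_J)Z^{(\tau_J,\infty)}+\sum_{j=J+1}^N(\Pi_j-\Pi_{j-1})Z^{[0,\tau_{j-1}]}+\sum_{j=J+1}^N(1-\Pi_j)Z^{T_j}.\tag{12}$$
Since $\tau_{j-1}\le2\cdot2^{-3j/4}$, the bounds (11) apply at level $j$ in both sums.

*Step 4: the first term and the first sum.* Interpolation does not increase variation. By Lemma 1(b), the first term of (12) has expected norm at most
$$4nE\big(\|Y_1\|;\|Y_1\|>\tau_J\big)\le4\tau_J^{-1}E\big(\|A\|^2;\|A\|>\tau_J\sqrt n\big),$$
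which tends to zero as $n\to\infty$.

For the $j$th term of the first sum, use Lemma 3(a) with $M=s^{1/4}Q$ and $s=2^{-j}$. By (11), its expected norm is at most $cs^{1/5}$.

*Step 5: the second sum.* Fix $j$, and put $s=2^{-j}$, $T=T_j$ and $M'=3ns\,EY^T_1$. If $j<N$, then $E\|Y^T_1\|\le E\|Y_1\|^2/\tau_j\le n^{-1}s^{-3/4}$. If $j=N$, then $ns<2$ and $E\|Y^T_1\|\le n^{-1/2}\le s^{1/2}$. In both cases,
$$\|M'\|\le6s^{1/4}.$$
For $I\in\mathcal D_j$, we have $ER^T(I)=\kappa_Ih_{M'}$ with $0\le\kappa_I\le1$. So $h_{M'}-ER^T(I)$ is a support function. Lemma 3(b), applied to $ER^T$ with $M=M'$, gives
$$\|(1-\Pi_j)ER^T\|_*\le4\|M'\|.$$

Next apply Lemma 3(b) to $R^T$ with $M=M'+s^{1/4}Q$. Here
$$\|R^T(I)\|\le\|M'\|+\|Z^T(I)\|,\qquad\delta\big(h_M-R^T(I)\big)\le\delta\big(s^{1/4}h_Q-Z^T(I)\big).$$
By (11), $E\|(1-\Pi_j)R^T\|_*\le cs^{1/5}$. The two bounds give $E\|(1-\Pi_j)Z^{T_j}\|_*\le c2^{-j/5}$.

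Summing over $j>J$ in (12) proves (10), and hence the proposition. ∎
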